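# Identifiability of Autoencoders with Gaussian Class Priors: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable autoencoders usually give each class of the data its own Gaussian latent law with diagonal covariance. For $k$ latent coordinates, the standard theory guarantees disentanglement from $2k+1$ classes. Experiments succeed with fewer, and no necessary and sufficient condition has been available. We give one, valid for every number of classes and every choice of means and variances. Among injective decoders, the model is identifiable if and only if no two coordinates have proportional variances, a Hall-type inequality holds, and no set of coordinates satisfies an explicit determinantal identity. The criterion can be tested in randomized polynomial time. We also obtain an exact criterion for volume-preserving flows, and one for continuous decoders outside a single degenerate stratum. For continuous decoders, $k$ classes can suffice and $k-1$ never do.

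## 1. Introduction

A deep generative model can reproduce its data perfectly and still learn the wrong latent variables. Composing the decoder with a transformation that preserves the latent law changes the representation and leaves the generated distribution intact [6, 11]. The identifiable variational autoencoder of Khemakhem et al. [8] counters this with an observed label. Each class has its own factorized latent law, and all classes share one decoder. In its most common form, each latent coordinate is Gaussian, with a mean and a variance that depend on the class.

The guarantee in [8] asks that the $2k$ natural parameters vary in linearly independent ways, which takes $2k+1$ classes. Ten digit labels therefore cover only four latent coordinates. Sorrenson, Rother and Köthe [19] recovered two coordinates from three classes, where the theory asks for five, and suggested that the known conditions are not necessary. This leaves a basic question: *for exactly which means and variances is the model identifiable?*

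The difficulty is easy to locate. An exact fit preserves the likelihood ratios between classes, whose logarithms are quadratic in the latent variables. With $2k+1$ suitable classes, linear algebra recovers each coordinate from these quadratics. With fewer, they form a polynomial system that usually has several solutions, and a fit may exchange them.

We control such exchanges through their Jacobians. An exchange is locally algebraic, so its Jacobian determinant is algebraic. It also preserves a Gaussian law, so the same determinant is the exponential of an algebraic function. Only constants have both properties. A geometric argument then shows that an exchange must act by reflections on certain small groups of coordinates, which we determine.

### 1.1 On Related Literature

Hyvärinen and Morioka [5] use $k+1$ time segments when each source has one modulated sufficient statistic, and recover those statistics up to a linear map. For general modulation, Hyvärinen, Sasaki and Turner [7] require $2k+1$ values of the auxiliary variable. The latter result also allows non-Gaussian fitted priors, which we do not consider. For Gaussian priors, [19] sharpens the conclusion of [8] to recovery up to permutation, scale and shift, under the same rank condition.

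Fewer distributions are known to suffice when the changes are structured, as with single-node interventions [3] or concept-conditional laws [18]. They also suffice when the mixing is restricted to be linear [10, 16], piecewise affine [9], or acyclic [13]. We allow arbitrary changes of means and variances, and arbitrary injective decoders.

An automorphism of the latent law turns one exact solution into another. This was studied for CycleGAN by Moriakov et al. [14] and recorded for Wasserstein autoencoders by Chakrabarty, Basu and Das [4]. Xi and Bloem-Reddy [21] show that measure isomorphisms account for all indeterminacy in a generative model, and give rank conditions that remove them in exponential families. Their framework is closest to ours. Our task is to compute these isomorphisms when the rank conditions fail.

### 1.2 Our Contributions

(i) We give a necessary and sufficient condition for identifiability among injective decoders, with no genericity or smoothness assumption [Theorem 3.4]. It can be checked efficiently [Corollary 3.5].

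(ii) We describe every transformation that preserves a family of diagonal Gaussian laws whose score differences span the latent space [Theorem 3.3]. Such a transformation can be analytic and nonlinear [Remark 1].

(iii) We obtain an exact criterion for volume-preserving flows [Corollary 4.2]. For continuous decoders we settle all cases outside one stratum [Theorem 4.1], and all cases with variances in general position [Theorem 4.3].

(iv) We extend the guarantee to unknown nuisance coordinates, which covers the three-class setting of [19] [Theorem 5.1].

All proofs appear in the Appendix.

## 2. Preliminaries

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. We write $z_J=(z_i)_{i\in J}$, $f_\#\rho$ for a push-forward, and $f'$ for a Jacobian matrix. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

**Definition 2.1 (Relabelling).** A *relabelling* is a map $z\mapsto(\alpha_iz_{\pi(i)}+\beta_i)_{i\in[k]}$, where $\pi$ is a permutation and every $\alpha_i\ne0$.

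### 2.1 Problem Setup and Background

There are $m+1$ classes $e=0,\dots,m$, with latent and data laws
$$\rho_e=\bigotimes_{i=1}^kN(\theta_{ei},\sigma_{ei}^2),\qquad \mu_e=D_\#\rho_e,$$
where $\sigma_{ei}>0$ and $D:\mathbb R^k\to\mathbb R^d$ is the decoder. A *fit* is a second model $(\tilde D,\tilde\rho_0,\dots,\tilde\rho_m)$ of the same form that generates the same $\mu_e$. We consider three settings.

- **Borel.** Decoders are Borel injections.
- **Continuous.** Decoders are continuous, injective and proper.
- **Incompressible.** Here $d=k$, and decoders are volume-preserving homeomorphisms.

The map $h=\tilde D^{-1}\circ D$ is defined and injective off a null set, and $h_\#\rho_e=\tilde\rho_e$ for all $e$. In the last two settings, both decoders have the support of $\mu_0$ as their image, so $h$ is a homeomorphism.

Such maps also arise from a Wasserstein autoencoder [20] with one latent penalty per class. If its encoder $E$ has zero pointwise reconstruction error and zero latent loss, then $h=E\circ D$ is injective off a null set and carries each $\rho_e$ to the fitted prior.

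**Definition 2.2 (Identifiability).** The model is *identifiable* in a given setting if, for every fit, $h$ agrees almost everywhere with a relabelling.

**Definition 2.3 (Common automorphisms).** Let $\Gamma$ be the set of Borel maps $g$, injective off a null set, with $g_\#\rho_e=\rho_e$ for every $e$. Maps that agree almost everywhere are identified. The homeomorphisms in $\Gamma$ form the group $\Gamma_c$.

Every bijection $g\in\Gamma$ gives a fit $(D\circ g^{-1},\rho_0,\dots,\rho_m)$ with $h=g$, as in [4, 14].

### 2.2 Latent Distributions

Each coordinate has two *profiles* in $\mathbb R^{m+1}$:
$$\tau_i=(\sigma_{ei}^{-2})_e,\qquad \eta_i=(\theta_{ei}\sigma_{ei}^{-2})_e .$$
For $J\subseteq[k]$, put
$$S_J=\operatorname{span}\{\tau_i,\eta_i:i\in J\},\qquad L_J(z_J)=\sum_{i\in J}\left(\tfrac12z_i^2\,\tau_i-z_i\,\eta_i\right)\in S_J .$$
The $e$-th entry $L^e$ of $L=L_{[k]}$ is the negative log-density of $\rho_e$, up to a constant. Thus $Q=(L^e-L^0)_{e=1}^m$ encodes the likelihood ratios. With $\mathbf 1$ the all-ones vector, define the *deficiencies*
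$$\delta=\max_{J\subseteq[k]}\big(|J|+1-\dim(S_J+\mathbb R\mathbf 1)\big),\qquad \delta_0=\max_{J\subseteq[k]}\big(|J|-\dim S_J\big).$$
They satisfy $0\le\delta_0\le\delta$. By Rado's theorem, recalled in the Appendix, $Q'$ and $L'$ have generic ranks $k-\delta$ and $k-\delta_0$. In particular, $\delta=0$ means that the score differences span $\mathbb R^k$ at some point.

**Definition 2.4 (Blocks and folds).** Suppose $\delta_0=0$. A *block* is a minimal nonempty set $J$ with $\dim S_J=|J|$. For a block, consider the $|J|$-dimensional linear space
$$N_J=\Big\{(s,v)\in\mathbb R^J\times\mathbb R^J:\ \sum_{i\in J}s_i\tau_i=\sum_{i\in J}v_i\eta_i\Big\}.$$
The block is a *fold* if, with determinants taken in a fixed basis of $S_J$,
$$\det\big[(s_i-v_i^2)\tau_i-v_i\eta_i\big]_{i\in J}+\det\big[(s_i+v_i^2)\tau_i-v_i\eta_i\big]_{i\in J}=0\quad\text{on }N_J. \tag{1}$$

Distinct blocks are disjoint, because $J\mapsto\dim S_J-|J|$ is nonnegative and submodular. A singleton is a block exactly when that coordinate has the same mean in every class, and it is then a fold.

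To interpret (1), set $\Delta_J=\det L_J'$ and
$$z_i=s_i/v_i-v_i,\qquad y_i=s_i/v_i+v_i. \tag{2}$$
This identifies the points of $N_J$ having all $v_i\neq0$ with the pairs $(z,y)$ that differ in every coordinate and satisfy $L_J(z)=L_J(y)$. On these points, (1) says that $\Delta_J(z)=-\Delta_J(y)$.

## 3. Latent Space Identifiability

Already for linear mixing, the variances of different sources should not be proportional across classes [16]. Under this condition, the priors themselves are always recovered.

**Lemma 3.1 (Reduction to automorphisms).** *If two of the $\tau_i$ are proportional, the model is not identifiable in any of the three settings. Otherwise, every fit has $h=T\circ g$ with $T$ a relabelling and $g\in\Gamma$.*

### 3.1 Common Automorphisms

It remains to compute $\Gamma$. Folds are one source of automorphisms.

**Lemma 3.2 (Involution of a fold).** *Let $\delta_0=0$ and let $J$ be a fold. Then $L_J$ is generically two-to-one on $\mathbb C^J$. The map $\iota_J$ that exchanges the two preimages is a rational involution with real coefficients, and $\det\iota_J'=-1$.*

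For a singleton, $\iota_J$ is the reflection about the common mean. The next theorem shows that there are no other sources when $\delta=0$.

**Theorem 3.3 (Rigidity).** *Let $\delta=0$ and $g\in\Gamma$. For almost every $z$,*
$$g_J(z)\in\{z_J,\ \iota_J(z_J)\}\ \text{ for every fold }J,\qquad g_i(z)=z_i\ \text{ for every } i \text{ in no fold}.$$

### 3.2 The Criterion

**Theorem 3.4 (Exact criterion).** *The model is identifiable in the Borel setting if and only if*

- **(A)** *no two of $\tau_1,\dots,\tau_k$ are proportional;*
- **(B)** *$\dim(S_J+\mathbb R\mathbf 1)\ge|J|+1$ for every $J\subseteq[k]$; and*
- **(C)** *no block is a fold.*

*Moreover, $\Gamma$ is trivial if and only if (B) and (C) hold.*

The last assertion decides identifiability when the priors are fixed in advance, the strong notion of [21]. For comparison, the condition in [8, 19] is that all $2k+1$ vectors $\mathbf 1,\tau_1,\eta_1,\dots,\tau_k,\eta_k$ be linearly independent.

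**Corollary 3.5.** *In the Borel setting, the following hold.*

(i) *The model is identifiable if (A) holds and the $m\times k$ matrix $\big[(\theta_{ei}-\theta_{0i})/\sigma_{ei}^2\big]$ has rank $k$.*

(ii) *At least $k+1$ classes are always necessary, and $k+1$ suffice for almost all parameters.*

(iii) *For rational means and variances, identifiability can be decided in randomized polynomial time.*

**Remark 1 (A nonlinear fold).** Condition (C) excludes more than constant means. Take $k=3$ and four classes with densities proportional to $\exp(-\frac12|z|^2-q_e)$, where
$$q_0=0,\qquad q_1=\tfrac12|z|^2,\qquad q_2=z_2+z_3,\qquad q_3=\tfrac12z_1+\tfrac14(z_2^2-z_3^2).$$
Condition (A) holds and no mean is constant. Condition (B) holds because the gradients of $q_1,q_2,q_3$ are independent at $(0,1,0)$.

Put $t=z_2+z_3$ and $n=(t,-1,1)$, and define
$$\iota(z)=z-\frac{2\langle z,n\rangle}{t^2+2}\,n .$$
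This map is a reflection within each plane of constant $t$, and it preserves volume and $|z|$. It also preserves $q_3=\frac14\langle z,(2,t,-t)\rangle$, because $n\perp(2,t,-t)$. Hence it is an analytic, nonlinear involution that preserves all four laws.

## 4. Continuous Decoders

Continuity stops an automorphism from switching freely between the two alternatives in Theorem 3.3. Call a fold $J$ *continuous* if $\iota_J$ extends continuously to $\mathbb R^J$. When $\delta=1$, the typical fibres of $Q$ are curves. An *oval* is a compact connected component of a fibre along which $Q'$ has rank $k-1$.

**Theorem 4.1 (Continuous identifiability).**

(i) *If $\delta=0$, then $\Gamma_c$ is the finite group generated by the involutions of the continuous folds. The model is then identifiable in the continuous setting if and only if (A) holds and every continuous fold is a singleton.*

(ii) *If $\delta\ge2$, or if $\delta=1$ and there is an oval, then $\Gamma_c$ contains a nontrivial compactly supported smooth diffeomorphism. In particular, the model is not identifiable.*

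For incompressible decoders, Lebesgue measure acts as an additional class. It also makes the relevant fibres compact, so Theorem 4.1 leaves no case undecided.

**Corollary 4.2 (Volume-preserving flows).** *The model is identifiable in the incompressible setting if and only if (A) holds, $\dim S_J\ge|J|$ for every $J$, and every continuous fold is a singleton.*

We return to the continuous setting. The variances are in *general position* if any $\min(m+1,k+1)$ of the vectors $\tau_1,\dots,\tau_k,\mathbf 1$ are linearly independent.

**Theorem 4.3 (Number of classes).** *Let the variances be in general position, and let the means be arbitrary. In the continuous setting:*

(i) *With at most $k-1$ classes, the model is not identifiable.*

(ii) *With at least $k+1$ classes, it is identifiable.*

(iii) *With exactly $k$ classes, it is identifiable if and only if there is no oval. Write $\mathbf 1=\sum_iw_i\tau_i$. There is an oval if some $w_i<0$. There is none if all $w_i>0$ and either $k=2$ or the means do not depend on the class.*

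**Remark 2.** Two classes identify a planar model whenever one variance rises and the other falls. If both rise or both fall, they do not. In every dimension, pure variance modulation can be identifiable from $k$ classes, although there are then only $k-1$ likelihood ratios.

## 5. Robustness to Nuisance Coordinates

In a normalizing flow, most latent coordinates carry no class information, and the number of informative ones is unknown. As in [19], let the true latent laws be $\rho_e\otimes\omega$, where the law $\omega$ on $\mathbb R^l$ is the same in every class.

**Theorem 5.1 (Recovery with nuisance coordinates).** *Suppose that no two of $\tau_1,\dots,\tau_k,\mathbf 1$ are proportional, that $\delta=0$, and that every continuous fold is a singleton. Let $h$ be a homeomorphism of $\mathbb R^{k+l}$ that carries each $\rho_e\otimes\omega$ to a nondegenerate diagonal Gaussian law. Then $k$ coordinates of $h$ form a relabelling of $z$. The remaining $l$ coordinates have the same law in every class.*

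**Remark 3.** The three-class experiment of [19] has $k=2$ and $l=8$, with means and variances drawn from continuous laws. The hypotheses then hold almost surely, so every exact fit recovers both informative coordinates. In the same way, ten classes almost surely suffice for nine informative coordinates.

## 6. Discussion and Future Work

For injective decoders and for volume-preserving flows, identifiability of the conditionally Gaussian model is now decided at every parameter value. For continuous decoders, one stratum remains open: (A) holds, $\delta=1$, there is no oval, and the variances are not in general position.

Our results concern exact fits with Gaussian priors. They give no finite-sample rates. It would be useful to know how the estimation error grows as the parameters approach a fold, and which other exponential families admit a similar classification.

## Appendix: Technical Proofs

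We use standard facts about semialgebraic sets [1] and two classical theorems.

**Rado's theorem** [17], in its deficiency form. For subspaces $W_1,\dots,W_n$ of a finite-dimensional vector space, the largest rank of a family $w_i\in W_i$ is
$$\min_{J\subseteq[n]}\Big(\dim\sum_{i\in J}W_i+n-|J|\Big).$$

**Newman's theorem** [15]. A homeomorphism of finite order of a connected manifold is the identity if it is the identity on a nonempty open set.

The $i$-th column of $L'(z)$ is $z_i\tau_i-\eta_i$. As $z_i$ varies, its multiples are dense in $S_{\{i\}}$. Rado's theorem, in $\mathbb R^{m+1}$ and in its quotient by $\mathbf 1$, therefore gives the generic ranks stated in Section 2.2.

Affine changes of individual coordinates preserve each $S_J$, the direction of each $\tau_i$, and the relation $\Delta_J(z)=-\Delta_J(y)$. We may thus *standardize*, making $\rho_0$ and $\tilde\rho_0$ standard Gaussian. Then
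$$Q(z)=\sum_i\left(\tfrac12z_i^2A_i+z_iB_i\right),\qquad A_i=(\sigma_{ei}^{-2}-1)_{e\ge1},\quad B_i=-(\theta_{ei}\sigma_{ei}^{-2})_{e\ge1}, \tag{3}$$
and (A) says that the $A_i$ are distinct.

An injective map preserves Radon–Nikodym derivatives. Hence every fit satisfies $\tilde Q\circ h=Q+c$ almost everywhere for a constant vector $c$. Likewise, every $g\in\Gamma$ satisfies $Q\circ g=Q$ almost everywhere.

**Lemma A.1.** *Let $Q$ and $\tilde Q$ have the form (3), possibly in different numbers of variables. Suppose that $\tilde Q(Y)$ and $Q(Z)+c$ have the same law, where $Y,Z$ are standard Gaussian. Then the nonzero $A_i$ and the nonzero $\tilde A_j$ agree as multisets, $c=0$, and for every $a\in\mathbb R^m$,*
$$\sum_{A_i=a}B_iB_i^\top=\sum_{\tilde A_j=a}\tilde B_j\tilde B_j^\top .$$

*Proof.* Choose $\lambda$ so that $a\mapsto\lambda\cdot a$ is injective on $\{0\}\cup\{A_i\}\cup\{\tilde A_j\}$. For small $t$,
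$$\log\mathbb E\,e^{-t\lambda\cdot Q(Z)}=\sum_i\left[-\frac12\log(1+t\lambda\cdot A_i)+\frac{t^2(\lambda\cdot B_i)^2}{2(1+t\lambda\cdot A_i)}\right].$$
The expression for $\tilde Q$ differs from this by a linear function of $t$. Differentiating gives an identity of rational functions. Derivatives of rational functions have no residues, so for $a\ne0$ the residue at $t=-1/(\lambda\cdot a)$ is $-\frac12\#\{i:A_i=a\}$. The multisets therefore agree, and taking expectations gives $c=0$.

The logarithms now cancel. The remaining poles determine $\sum_{A_i=a}(\lambda\cdot B_i)^2$ for $a\ne0$. The coefficient of $t^2$ at infinity determines it for $a=0$. Since $\lambda$ is generic, the matrices agree. ∎

**Proof of Lemma 3.1.** Standardize. If $A_i=A_j$ with $i\ne j$, a rotation by $\pi/4$ in these two coordinates carries every $\rho_e$ to a diagonal Gaussian law. It preserves volume and is not a relabelling.

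Otherwise, Lemma A.1 gives $\tilde A_i=A_i$ and $\tilde B_i=\pm B_i$ after a permutation. So $\tilde\rho_e=T_\#\rho_e$ for one signed permutation $T$, and $T^{-1}\circ h\in\Gamma$. ∎

In Lemmas A.2–A.5 we assume $\delta_0=0$. A *local map* is an analytic map with invertible Jacobian, defined on a connected open set.

**Lemma A.2.** *The following hold over both $\mathbb R$ and $\mathbb C$.*

(i) *If $I$ contains no block and $\varphi$ is a local map with $L_I\circ\varphi-L_I$ constant, then $\varphi=\mathrm{id}$.*

(ii) *If $J$ is a block and $\varphi\neq\mathrm{id}$ is a local map with $L_J\circ\varphi=L_J$, then $\varphi_i\not\equiv z_i$ for every $i\in J$.*

*Proof.* (i) By the chain rule, $L_I'(z)$ and $L_I'(\varphi(z))$ have the same column space. It contains the difference $(\varphi_i(z)-z_i)\tau_i$ of their $i$-th columns. On the other hand, $\dim S_J\ge|J|+1$ for every nonempty $J\subseteq I$. Apply Rado's theorem to the spaces $S_{\{j\}}$, $j\in I$, together with the line through $\tau_i$. It shows that $\tau_i$ generically lies outside the column space. Hence $\varphi_i\equiv z_i$.

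(ii) Let $I=\{i:\varphi_i\not\equiv z_i\}$. If $I\ne J$, fix the variables outside $I$. Then $\varphi_I$ is locally a map to which (i) applies, so $\varphi_I\equiv z_I$. This is a contradiction. ∎

For $\lambda\in(0,\infty)^{m+1}$, put
$$c_i(\lambda)=\frac{\lambda\cdot\eta_i}{\lambda\cdot\tau_i},\qquad u_i(\lambda)=c_i(\lambda)\tau_i-\eta_i .$$
The $u_i$ are the columns of $L'(c(\lambda))$. They satisfy
$$\lambda\cdot u_i=0,\qquad \nabla c_i=-\frac{u_i}{\lambda\cdot\tau_i}. \tag{4}$$
The next lemma is a special case of Lovász's theorem on generic hyperplane sections [12]. We include a direct proof.

**Lemma A.3.** *For generic $\lambda$, the minimal linearly dependent subfamilies of $(u_i)$ are indexed exactly by the blocks.*

*Proof.* Choose $\lambda$ at which every subfamily has its maximal rank. A block $J$ gives a dependent family, since $S_J\cap\lambda^\perp$ has dimension $|J|-1$. It suffices to show that every minimal dependent set $I$ has $\dim S_I=|I|$.

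Near $\lambda$ there is a relation $\sum_{i\in I}v_iu_i=0$, unique up to scale, with analytic nonzero coefficients. Let $\nu$ be orthogonal to all $u_i(\lambda)$, $i\in I$. Differentiate the relation at $\lambda$ and pair it with $\nu$. By (4),
$$\sum_{i\in I}v_i\,\frac{\nu\cdot\tau_i}{\lambda\cdot\tau_i}\,u_i=0 .$$
By uniqueness, the ratios have a common value $r$. Then $\nu-r\lambda$ annihilates every $u_i$ and $\tau_i$ with $i\in I$, and so it annihilates $S_I$. Therefore
$$\operatorname{span}\{u_i:i\in I\}^\perp=S_I^\perp\oplus\mathbb R\lambda .$$
The span has dimension $|I|-1$, so $\dim S_I=|I|$. ∎

We record a consequence for a block $J$. Take a generic $\lambda$ and let $c=c_J(\lambda)$. The matrix $L_J'(c)$ has rank $|J|-1$, and its kernel is spanned by a vector $v$ with no zero entry. Its adjugate is $\beta v\lambda^\top$ for some $\beta\ne0$, where $\lambda$ is viewed as a functional on $S_J$. Since $L_J$ is quadratic, and by Jacobi's formula,
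$$L_J(c+tv)=L_J(c-tv),\qquad \Delta_J(c+tv)=bt+O(t^2),\qquad b=\beta\sum_{i\in J}(\lambda\cdot\tau_i)v_i^2\neq0. \tag{5}$$
In particular, the points of $N_J$ with all $v_i\ne0$ form a nonempty, hence dense, subset.

**Proof of Lemma 3.2.** By (5), two distinct regular points have the same image. So the generic complex fibre has at least two points.

Suppose it had three, and take the corresponding holomorphic sheets over a small ball. By Lemma A.2(ii), at some point of the ball every two of the three preimages differ in every coordinate. Identity (1) extends to the complexification of $N_J$. The three nonzero values of $\Delta_J$ would therefore be pairwise opposite, which is impossible.

Thus $\mathbb R(z_J)$ is a quadratic extension of the field generated by the entries of $L_J$. Its nontrivial automorphism defines $\iota_J$. Finally, Lemma A.2(ii) and (1) give $\det\iota_J'=\Delta_J/(\Delta_J\circ\iota_J)=-1$. ∎

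**Lemma A.4.** *Let $J$ be a block, and let $\varphi$ be a real local map with $L_J\circ\varphi=L_J+w$ and $\det\varphi'=\kappa$, where $w$ and $\kappa$ are constant. Then $w=0$. Moreover, either $\varphi=\mathrm{id}$, or $J$ is a fold and $\varphi=\iota_J$.*

*Proof.* In a basis of $S_J$, the entries of $L_J$ are algebraically independent. The polynomial relations among $(L_J,\Delta_J)$ therefore form a principal ideal, generated by an irreducible polynomial $P(x,t)$. Since $\Delta_J\not\equiv0$, the polynomial $P_0(x)=P(x,0)$ is nonzero.

The chain rule gives $\Delta_J\circ\varphi=\Delta_J/\kappa$. So $P(x+w,t/\kappa)$ is also a relation. It has the same degree as $P$, so it is a constant multiple of $P$. Thus the zero set of $P_0$ is stable under adding $w$. A polynomial in one variable that vanishes at all positive integers is zero, so this set is stable under adding every real multiple of $w$.

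The zero set contains $x(\lambda)=L_J(c_J(\lambda))$. By (4),
$$x'(\lambda)=-\sum_{i\in J}\frac{u_iu_i^\top}{\lambda\cdot\tau_i}.$$
The denominators are positive. For generic $\lambda$, Lemma A.3 then shows that the range of this matrix is $S_J\cap\lambda^\perp$. If $w\ne0$, choose such a $\lambda$ with $\lambda\cdot w\neq0$. The map $(\lambda,r)\mapsto x(\lambda)+rw$ is then a submersion into $S_J$ near $(\lambda,0)$. So $P_0$ vanishes on an open set, a contradiction. Hence $w=0$.

Now suppose $\varphi\neq\mathrm{id}$. By Lemma A.2(ii), on a smaller domain the pairs $(z,\varphi(z))$ correspond through (2) to points of $N_J$. These points fill an open set, because (2) supplies a smooth left inverse and $\dim N_J=|J|$. After multiplication by $\prod_i v_i$, the equation $\Delta_J(z)=\kappa\Delta_J(y)$ is polynomial in $(s,v)$. It therefore holds on all of $N_J$.

Applying it to the pairs in (5) gives $\kappa=-1$. This is (1), so $J$ is a fold. By Lemma 3.2, $\varphi=\iota_J$. ∎

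**Lemma A.5.** *Let $I\subseteq[k]$, and let $\varphi$ be a real local map with $L_I\circ\varphi-L_I$ and $\det\varphi'$ constant. Then $\varphi$ acts as $\mathrm{id}$ or $\iota_J$ on each fold $J\subseteq I$, and fixes all other coordinates.*

*Proof.* We use induction on $|I|$. By analyticity, we may shrink the domain to a box. If $I$ contains no block, apply Lemma A.2(i).

Otherwise, take a block $J\subseteq I$ and put $K=I\setminus J$. Let $\bar L_K$ denote $L_K$ modulo $S_J$. Generically, $L_I'$ has independent columns and its $J$-columns span $S_J$. Hence $\bar L_K'$ is generically injective. The difference $\bar L_K(\varphi_K(z))-\bar L_K(z_K)$ is constant. Differentiating it in $z_J$, and using that $\varphi$ is open, shows that $\varphi_K$ depends only on $z_K$.

The Jacobian of $\varphi$ is therefore block triangular. For fixed $z_K$, the map $\varphi_J(\cdot,z_K)$ satisfies the hypotheses of Lemma A.4. It is the identity or, if $J$ is a fold, possibly $\iota_J$. Its determinant, $1$ or $-1$, is continuous in $z_K$, so the alternative does not depend on $z_K$.

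It follows that $L_K\circ\varphi_K-L_K$ and $\det\varphi_K'$ are constant. The induction hypothesis applies to $K$. ∎

**Proof of Theorem 3.3.** Since $\delta=0$, some $k$ entries of $Q$ form a map $\hat Q$ whose Jacobian determinant is not identically zero. Cover its regular set by countably many balls on which it is a diffeomorphism onto its image. For almost every $z$, both $z$ and $g(z)$ are regular and have the same image.

Up to a null set, $\mathbb R^k$ is therefore a countable union of Borel sets $F$ of positive measure, on each of which $g$ agrees with a local map
$$\varphi=(\hat Q|_B)^{-1}\circ\hat Q,$$
where $B$ is one of the balls. Each such $\varphi$ is analytic and semialgebraic.

By injectivity, $\rho_e(\varphi(F_1))=\rho_e(F_1)$ for every Borel set $F_1\subseteq F$. The change of variables formula gives
$$L^e\circ\varphi-L^e=\log|\det\varphi'|\qquad(e=0,\dots,m)$$
almost everywhere on $F$. By analyticity, this holds on the whole domain of $\varphi$.

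Call the common function $\psi$. On any segment in the domain, both $\psi$ and $W=e^\psi$ are algebraic functions of one variable. They are thus meromorphic on a common compact Riemann surface, where $d\psi=dW/W$. The right side has at most simple poles, whereas a pole of $\psi$ would give $d\psi$ a pole of order at least two. So $\psi$ has no poles and is constant.

Lemma A.5 now applies to each $\varphi$. ∎

**Proof of Theorem 3.4.** Condition (B) is $\delta=0$. If (B) and (C) hold, Theorem 3.3 shows that $\Gamma$ is trivial.

Suppose (B) fails. Near a generic point, the constant rank theorem provides coordinates $x$ in which $Q$ depends only on $x_1,\dots,x_{k-\delta}$. Replace $x_k$ by the integral, in $x_k$, of the density of $\rho_0$ in these coordinates. Then $\rho_0$ becomes Lebesgue measure. Reflect $x_k$ within a small cube and fix all other points. This bijection preserves $\rho_0$ and $Q$, and hence every $\rho_e$.

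Suppose instead that (B) holds and $J$ is a fold. Choose a small ball $O\subset\mathbb R^J$ on which $\iota_J$ is a diffeomorphism with bounded image disjoint from $O$. Apply $\iota_J$ when $z_J\in O\cup\iota_J(O)$ and the other coordinates lie in $[0,1]$. Fix all other points. This bijection preserves volume and $L$, and hence every $\rho_e$.

Both constructions move a set of positive measure and are the identity outside a bounded set. Neither is a relabelling. Lemma 3.1 completes the proof. ∎

**Proof of Corollary 3.5.** (i) The vectors $\eta_i-\theta_{0i}\tau_i$ are independent and have zeroth entry $0$, while each $\tau_i$ has a positive zeroth entry. So $\dim S_J\ge|J|+1$ for every nonempty $J$. Thus (B) holds and there are no blocks.

(ii) Condition (B) with $J=[k]$ requires $m\ge k$. For $m=k$, the hypotheses of (i) hold generically.

(iii) Check (A) directly, and check (B) by evaluating the rank of $Q'$ at a random point. Next, row-reduce $[u_i(\lambda)]$ at a random $\lambda$. By Lemma A.3, its minimal dependent sets are the blocks. They are disjoint, so they are the supports of the standard kernel basis. Finally, evaluate (1) at a random point of each $N_J$. The exceptional polynomials have total degree $2^{O(k)}$, so by the Schwartz–Zippel lemma random integers with $O(k)$ bits suffice. ∎

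**Proof of Theorem 4.1.** (i) For each fold $J$, choose an open set $O_J\subset\mathbb R^J$ of full measure that $\iota_J$ maps diffeomorphically onto itself without fixed points. A continuous extension of $\iota_J$ is an involution that preserves $L_J$ and volume. It therefore defines an element of $\Gamma_c$.

Conversely, let $g\in\Gamma_c$. By Theorem 3.3 and continuity, $g$ fixes the coordinates outside the folds, and $g_J(z)\in\{z_J,\iota_J(z_J)\}$ whenever $z_J\in O_J$. The other variables range over a connected space, so $g_J$ does not depend on them. By density, this holds for all $z_J$. Thus $g$ is a product of homeomorphisms $g_J$ of the spaces $\mathbb R^J$.

Each $g_J$ permutes the pairs $\{z_J,\iota_J(z_J)\}$ within themselves, so $g_J^2=\mathrm{id}$. If $g_J$ differs from $\iota_J$ at a point of $O_J$, it is the identity near that point. Newman's theorem then gives $g_J=\mathrm{id}$. This determines $\Gamma_c$.

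Singleton folds give relabellings. Under (A), a relabelling in $\Gamma_c$ cannot permute coordinates, and it can reflect only those with a constant mean. Such coordinates are themselves blocks. Hence the involution of a larger fold is not a relabelling, and Lemma 3.1 gives the criterion.

(ii) If $\delta\ge2$, use the coordinates $x$ from the proof of Theorem 3.4, centred at the origin. Rotate $(x_{k-1},x_k)$ by an angle that is a smooth bump function of $|x|^2$. This preserves $\rho_0$ and $Q$.

For an oval we use a divergence-free flow, a device also used in [2]. By the constant rank theorem, the range of $Q'$ is constant along the oval. Compose $Q$ with a linear map to $\mathbb R^{k-1}$ that is injective on this range. The resulting map $f$ is a submersion near the oval, with $\ker f'=\ker Q'$ there.

Let $a$ be the value of $f$ on the oval. Choose a bounded neighbourhood $O$ of the oval whose closure lies in the submersion region and whose boundary misses $f^{-1}(a)$. With $p_0$ the density of $\rho_0$, define a vector field $X$ by
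$$p_0\,\langle X,\xi\rangle=\det(\nabla f_1,\dots,\nabla f_{k-1},\xi).$$
On $O$ we have $X\neq0$, $Q'X=0$ and $\operatorname{div}(p_0X)=0$. If $\chi$ is a bump function supported close to $a$, then $\chi(f)X$ has compact support in $O$. Extend it by zero. Its flow is nontrivial and preserves $\rho_0$ and $Q$. ∎

We will use the following observation twice. *If $\delta=1$ and the fibres of $Q$ are compact, there is an oval.* Indeed, the image of $Q$ has dimension $k-1$. The set where $\operatorname{rank}Q'\le k-2$ has a semialgebraic image of dimension at most $k-2$. Some nonempty fibre therefore avoids that set.

**Proof of Corollary 4.2.** By Lemma 3.1, we may assume (A), standardize, and write $h=T\circ g$. The homeomorphism $g$ preserves $N(0,I)$ and multiplies volume by a constant. So $|g(z)|^2-|z|^2$ is constant, and the constant is zero because $g$ is onto. Hence $g$ also preserves $N(0,I/2)$. Conversely, a homeomorphism that preserves both Gaussian laws preserves $|z|$, and therefore volume.

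The relevant group is thus $\Gamma_c$ for the family enlarged by $N(0,I/2)$. The likelihood ratios of this family encode all of $L$. Its deficiency $\delta$ is therefore the original $\delta_0$, and its fibres are compact. Its new entry of $L$ is $2L^0$, so its blocks and folds are unchanged. Theorem 4.1 and the observation above cover every case. ∎

**Proof of Theorem 4.3.** (i) Here $\delta\ge2$, so Theorem 4.1(ii) applies.

(ii) Conditions (A) and (B) hold. For a block $J$, the vectors $\tau_i$, $i\in J$, form a basis of $S_J$. In this basis, the entries of $L_J$ are $z_i^2/2$ plus linear terms. By Bézout's theorem, its generic fibre has $2^{|J|}$ points. Lemma 3.2 shows that every fold is a singleton, and Theorem 4.1(i) applies.

(iii) Here (A) holds, $\delta=1$, and every $w_i\neq0$. At least one $w_i$ is positive. If another is negative, there is a $\lambda$ with $\lambda\cdot\mathbf 1=0$ and $\lambda\cdot\tau_i>0$ for all $i$. Then $\lambda\cdot L$ is proper and is a function of $Q$. The fibres are compact, so there is an oval.

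Now let all $w_i>0$. Rescale the coordinates so that $\sum_i\tau_i=\mathbf 1$, and write
$$L=\sum_iP_i\,\tau_i,\qquad P_i(z)=\tfrac12z_i^2+(Mz)_i .$$
After translating the coordinates, $M$ has zero diagonal. The fibres of $Q$ are
$$F_x=\{z:\ P(z)=x+t(1,\dots,1)\text{ for some }t\in\mathbb R\},\qquad x\in\mathbb R^k .$$
For $k=2$, the regular fibres are hyperbolas. If the means are constant, then $M=0$, and increasing $t$ joins every point of a fibre to infinity. Neither case has an oval.

By Theorem 4.1(ii) and Lemma 3.1, it remains to show that every $g\in\Gamma_c$ is a relabelling when there is no oval. We use the following consequence of the implicit function theorem.

> $(*)$ Let $a$ range over a compact subset of $(0,\infty)^n$, and let $\ell$ be an affine map with sufficiently small coefficients. Then the real solutions of $y_j^2=a_j+\ell_j(y)$, $j\le n$, consist of exactly one point in each open orthant. They depend smoothly on the data and lie within $O(\|\ell\|)$ of $(\pm\sqrt{a_j})_j$.

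*Step 1: $g$ permutes the ends of the fibres.* The function $\sum_iP_i$ is proper and bounded below. On $F_x$, therefore, $|z|\to\infty$ exactly when $t\to\infty$, uniformly for bounded $x$. Apply $(*)$ to $y=z/\sqrt{2t}$. For large $t$, the fibre has one point in each orthant, and this point depends continuously on $(x,t)$.

So $F_x$ has $2^k$ ends, indexed by $\epsilon\in\{\pm1\}^k$. The proper map $g$ preserves each fibre and induces a permutation $\pi$ of its ends. By continuity, $\pi$ does not depend on $x$.

*Step 2: $\pi$ is a change of signs.* Fix $i$, and fix $\xi_j\in[1,2]$ for $j\ne i$. For large $R$, consider all $x$ with
$$x_i=0,\qquad |x_j-R^2\xi_j^2/2|\le1\quad(j\ne i). \tag{6}$$
The fibre is given by $P_j-P_i=x_j$ for $j\neq i$. Fix $z_i$, put $\varrho=(R^2+z_i^2)^{1/2}$, and apply $(*)$ to $y_j=z_j/\varrho$. It shows that $F_x$ consists of $2^{k-1}$ disjoint graphs over the $z_i$-axis:
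$$z_j=\epsilon_j\sqrt{R^2\xi_j^2+z_i^2}+O(1)\qquad(j\neq i), \tag{7}$$
uniformly in $z_i$ and $R$. Each graph joins two ends that differ only in their $i$-th sign.

Since $g$ permutes the graphs, $\pi$ commutes with the change of the $i$-th sign. This holds for every $i$. Hence $\pi(\epsilon)=\epsilon\epsilon^*$ coordinatewise, for a fixed $\epsilon^*$.

*Step 3: this change of signs is a symmetry.* The zeroth entries of the $\tau_j$ sum to one. So $L^0-P_i$ is a linear combination of the differences $P_j-P_i$, which $g$ preserves. Consequently $g$ preserves the measure $e^{-P_i}dz$.

Let $U_\epsilon$ be the union of the graphs (7) with signs $\epsilon$, over all $x$ in (6). Then $g(U_\epsilon)=U_{\epsilon\epsilon^*}$. On $U_\epsilon$, use the coordinates $(z_i,(P_j-P_i)_{j\ne i})$. Their Jacobian determinant is comparable in absolute value to $\varrho^{k-1}$, and
$$P_i=\tfrac12z_i^2+R\sum_{j\ne i}M_{ij}\epsilon_j\xi_j+O(1+|z_i|).$$
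Therefore, with constants independent of $R$,
$$\int_{U_\epsilon}e^{-P_i}\,dz\ \asymp\ R^{1-k}\exp\Big(-R\sum_{j\ne i}M_{ij}\epsilon_j\xi_j\Big).$$
Compare $\epsilon=(1,\dots,1)$ with $\epsilon^*$ and let $R\to\infty$. This gives $\sum_{j\ne i}M_{ij}(1-\epsilon_j^*)\xi_j=0$ for all $i$ and $\xi$.

So whenever $\epsilon_j^*=-1$, the $j$-th column of $M$ vanishes, that is, $\eta_j=0$. The relabelling $z\mapsto\epsilon^*z$ thus belongs to $\Gamma_c$. Composing $g$ with it, we may assume $\pi=\mathrm{id}$.

*Step 4: $g$ is the identity.* There is no oval, so every component of a regular fibre is homeomorphic to a line. Since $g$ fixes the ends, it maps each component to itself and preserves its orientation.

Disintegrate $\rho_0$ along $Q$. Almost every fibre is regular, and by the coarea formula its conditional law has a positive density with respect to arc length. By uniqueness of disintegration, $g$ preserves almost every conditional law. An increasing homeomorphism of a line that preserves a finite measure of positive density preserves its distribution function, so it is the identity. Hence $g=\mathrm{id}$ almost everywhere, and therefore everywhere. ∎

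**Proof of Theorem 5.1.** Standardize $\rho_0$ and the fitted law of class $0$. The $A_i$ are then distinct and nonzero. The law $\rho_0\otimes\omega$ has full support, being a homeomorphic image of a Gaussian law. Preservation of likelihood ratios and continuity give
$$\tilde Q(h(z,n))=Q(z)+c\qquad\text{for all }(z,n)\in\mathbb R^k\times\mathbb R^l .$$
By Lemma A.1, $c=0$. Moreover, after a signed permutation, the first $k$ fitted coordinates have parameters $(A_i,B_i)$ and the others have parameters $(0,0)$. The latter have the same law in every class.

Let $g(z,n)$ denote the first $k$ coordinates of $h$, so that $Q(g(z,n))=Q(z)$. Since $\delta=0$, the fibre of $Q$ through almost every $z$ is discrete. As $\mathbb R^l$ is connected, $g(z,n)$ does not depend on $n$ for these $z$. By continuity, this holds for all $z$.

The same argument applies to $h^{-1}$, so $g$ is a homeomorphism of $\mathbb R^k$. Taking marginals shows that $g\in\Gamma_c$. By Theorem 4.1(i), it is a relabelling. ∎
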